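# The Price of Validity for All Regression Functions in Gaussian Additive Noise Models with Known Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Gaussian additive noise model, the residual correlation test of conditional independence is efficient, but its level depends on accurate estimation of the regression functions. We ask how much power must be given up to keep the level for every regression function. For covariates without atoms, we find the exact finite-sample power envelope of such tests, given any lower bounds on the error variances. Without such bounds there is no power. With known variances, a one-sided test of one correlation needs twice the oracle's sample size against local alternatives. An explicit test attains this if the regression error is $o_p(n^{-1/4})$ at the alternative. For correlations supported on a graph, the worst-case factor is a spectral parameter between the clique number and the vector chromatic number. When all pairs among $p\to\infty$ responses are tested, with $p\le n$, the factor drops to one, provided that the errors are weakly dependent overall and the fits are sufficiently accurate.

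## 1 Introduction

Let $X_1,\dots,X_p$ be real responses and let $Z$ be a covariate vector. The hypothesis of interest is
$$H_0:\quad X_1,\dots,X_p\ \text{ are independent given } Z. \tag{1}$$
In the Gaussian additive noise model (GANM), each response is a function of $Z$ plus an error. The errors are jointly Gaussian and independent of $Z$, so (1) says that they are uncorrelated.

Tang, Ma and Li (2026) study the case $p=2$. They prove that the cross-fitted Pearson correlation of the residuals is semiparametrically efficient when both regression errors are $o_p(n^{-1/4})$. They also remark that biased fits can create correlation under the null, and they apply their test to all pairs among twelve stocks.

Some restriction on the null is unavoidable. Shah and Peters (2020) showed that a test valid for all conditionally independent laws with a density has no power. The usual remedies constrain the dependence of the responses on $Z$. They include estimation rates (Shah and Peters, 2020; Niu et al., 2024), smoothness (Neykov et al., 2021), monotonicity (Hore et al., 2025), and a known conditional law (Candès et al., 2018; Katsevich and Ramdas, 2022).

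Here we leave the regression functions free and use information about the size of the noise instead. Such information is available for standardized summary statistics and calibrated instruments. With known variance, the squared error of a regression fit can be assessed from the data to order $n^{-1/2}$ (Li, 1989). This is also the order at which regression error starts to affect the residual correlation, which raises three questions. First, what is the exact cost of validity for all regression functions? Second, how does it depend on the pattern of correlations? Third, what happens to it when many pairs are tested?

We measure the cost by the ratio of sample sizes giving equal limiting power. With known variances, it is two for one pair. It is $p$ for a common positive correlation among $p$ responses, but only $p/(p-1)$ for a common negative one. For all pairs tested together, it can vanish. A global check of the residual variances limits the number of contaminated pairs to about the square root of the number of pairs, and this offsets the factor two exactly.

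The closest precedent for our envelope is Lehmann and Stein (1948), who used a Gaussian least favorable prior on the mean to test a normal variance. Rough random means that imitate noise appear in Wang et al. (2008). Sajadi (2026) adjusts residual covariances by a sensitivity bound under measurement error. Our multiple test follows Berger and Boos (1994) in first bounding a nuisance parameter. We know of no earlier determination of the optimal power in the present problem.

Section 2 defines the model and the test. Section 3 gives the efficiency theory, and Section 4 a numerical illustration. All proofs are in the Supplementary Materials.

## 2 Model and Test Construction

### 2.1 Gaussian Additive Noise Model with Variance Bounds

We observe independent copies of $(\mathbf X,Z)$, where
$$\mathbf X=m(Z)+\epsilon\in\mathbb R^p,\qquad \epsilon\sim N(0,\Sigma)\ \text{ independent of } Z,$$
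and $\Sigma$ is positive definite. The law of $Z$ is fixed and has no atoms. Denote the law of the data by $P_{m,\Sigma}$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ contain known lower bounds $\lambda_j\ge0$ on the error variances. A possibly randomized test is **universally valid** at level $\alpha$ if its rejection probability is at most $\alpha$ on
$$\mathcal N(\Lambda)=\{P_{m,\Sigma}:\ m \text{ Borel},\ \Sigma\text{ diagonal},\ \Sigma\succeq\Lambda\}.$$
By *known variances* we mean that, after rescaling, $\Lambda=I$ and the alternatives have unit variances. In that case, shrinking the null to $\Sigma=I$ changes none of our results.

For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|$ is the Frobenius norm. We write $A=A_+-A_-$ for the decomposition into positive and negative spectral parts. For functions, $\|f\|_2^2=\int\|f\|^2\,dP_Z$. Finally, $z_{1-\alpha}$ is the standard normal quantile, and $Q_1,Q_2,\dots$ are independent $\chi_n^2$ variables with distribution function $F_n$.

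### 2.2 Residual Variance Test

Let $\hat m$ be fitted by any method on $n_0$ separate observations. On the remaining $n$ observations, put
$$\hat\epsilon_i=\mathbf X_i-\hat m(Z_i),\qquad S=n^{-1}\sum_{i=1}^n\hat\epsilon_i\hat\epsilon_i^\top,\qquad W=n^{1/2}(S-I).$$
Take $A\succeq0$ with $A\Lambda\ne0$, and let $a_1,\dots,a_p$ be the eigenvalues of $A\Lambda$. The test $\varphi_A$ rejects when $n\langle A,S\rangle$ is below the $\alpha$-quantile of $\sum_la_lQ_l$.

**Proposition 1.** *The test $\varphi_A$ is universally valid at level $\alpha$, for every $n$ and every fitting method.*

The test rejects when certain combinations of the responses are predicted better than independence permits. A poor fit only makes this less likely. Accuracy is needed for power alone, and for fixed $p$ we use the condition
$$n_0=o(n),\qquad \|\hat m-m\|_2=o_p(n^{-1/4})\quad\text{along the alternatives considered.} \tag{2}$$
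A method with error $o_p(k^{-1/4})$ on $k$ observations satisfies (2) if $n_0/n\to0$ slowly enough.

## 3 Efficiency Theory

### 3.1 Exact Power Envelope

**Theorem 1.** *Fix $n$, $\alpha\in(0,1)$, $\Lambda$ and an alternative $P_{m,\Sigma}$. Let $\tau_1,\dots,\tau_q$ be the eigenvalues of $\Sigma^{-1}\Lambda$ that exceed one. The largest power at $P_{m,\Sigma}$ of a universally valid test based on $n$ observations is $\alpha$ if $q=0$. Otherwise it is*
$$P\Big\{\sum_{l=1}^q(1-\tau_l^{-1})Q_l\le c_\alpha\Big\},$$
*where $c_\alpha$ is the $\alpha$-quantile of $\sum_{l=1}^q(\tau_l-1)Q_l$.*

**Corollary 1.** *Let $p=2$, and let the alternative have unit variances and correlation $\rho$. The envelope is as follows.*

| Variances known | $\Lambda$ | Exact envelope | Local limit |
|---|---|---|---|
| Neither | $0$ | $\alpha$ | $\alpha$ |
| One | $\operatorname{diag}(1,0)$ | $F_n\{F_n^{-1}(\alpha)/(1-\rho^2)\}$ | $\Phi(h^2/\sqrt2-z_{1-\alpha})$ at $\rho=hn^{-1/4}$ |
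| Both | $I$ | $F_n\{F_n^{-1}(\alpha)/(1-\lvert\rho\rvert)\}$ | $\Phi(\lvert h\rvert/\sqrt2-z_{1-\alpha})$ at $\rho=hn^{-1/2}$ |

*For general $\lambda_1,\lambda_2\le1$, power above $\alpha$ is possible if and only if $\rho^2>(1-\lambda_1)(1-\lambda_2)$.*

The first row shows that Gaussian additive noise does not by itself escape the impossibility result of Shah and Peters (2020). From now on the variances are known.

### 3.2 Asymptotic Relative Efficiency

**Theorem 2.** *Let $p$ be fixed and $\Sigma_n=I+n^{-1/2}H$, where $H\ne0$ is symmetric with zero diagonal. The envelope at $P_{m,\Sigma_n}$ converges to*
$$\Phi\big(\|H_-\|/\sqrt2-z_{1-\alpha}\big).$$
*Under (2), the test $\varphi_{H_-}$ attains this limit. The oracle likelihood ratio test of $P_{m,I}$ against $P_{m,\Sigma_n}$ has limiting power $\Phi(\|H\|/\sqrt2-z_{1-\alpha})$.*

Universal validity therefore multiplies the required sample size by $\|H\|^2/\|H_-\|^2$. For $p=2$ this factor is two, and the oracle power is that of the one-sided residual correlation test.

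**Remark 1 (Source of the factor two).** For $p=2$ and $\rho>0$, the optimal test rejects for large values of $W_{12}-(W_{11}+W_{22})/2$. The second term absorbs the largest possible regression bias. Under (2), the two terms are asymptotically independent with unit variance. Theorem 1 shows that no other correction is cheaper.

### 3.3 Correlations Supported on a Graph

Let $G$ be a graph on $\{1,\dots,p\}$ with edge set $\mathcal E\neq\emptyset$. Let $V_G$ be the space of symmetric matrices that vanish on the diagonal and on non-edges, and let $B_{\mathcal E}$ be the projection of $B$ onto $V_G$. The worst-case factor is
$$\kappa(G)=\max_{0\ne H\in V_G}\frac{\|H\|^2}{\|H_-\|^2}.$$
Write $\omega(G)$ for the clique number. The vector chromatic number $\chi_v(G)$ is the least $x>1$ for which there are unit vectors $u_j$ with $u_j^\top u_k\le-1/(x-1)$ on all edges. It is at most the chromatic number.

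**Proposition 2.**

1. *$\omega(G)\le\kappa(G)\le\chi_v(G)$. In particular, $\kappa(G)=\omega(G)$ for perfect graphs.*
2. *$\kappa(G)=2$ if and only if $G$ is bipartite.*
3. *For each $\eta\in(0,1)$, there are arbitrarily large graphs of bounded clique number with $\kappa(G)\ge p^{1-\eta}$.*
4. *Every $B\in V_G$ has a completion $A\succeq0$ with $A_{\mathcal E}=B$ and $\|A\|^2\le\kappa(G)\|B\|^2$.*

The upper bound in part 1 is the weighted form of inequalities of Ando and Lin (2015) and Coutinho et al. (2024). The odd-cycle calculation in part 2 appears in Abiad et al. (2023), and part 3 uses a construction of Alon and Szegedy (1999).

### 3.4 Minimax Separation

Theorem 2 concerns a specified pattern $H$. Suppose now that only $G$ is specified, and fix $m$. Let $r(G,\alpha)$ be the infimum of the $r$ for which one sequence of universally valid level-$\alpha$ tests has limiting power at least $1-\alpha$ at $P_{m,I+n^{-1/2}H}$ for every $H\in V_G$ with $\|H\|\ge r$.

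**Theorem 3.** *Let $\alpha\le1/4$ and $L=\log(1/\alpha)$, and let $D$ be the maximum degree of $G$. For universal constants $c,C>0$,*
$$c\Big\{\sqrt{|\mathcal E|L}+\kappa(G)L\Big\}\le r(G,\alpha)^2\le C\min\Big\{\sqrt{p(D+\log p)L}+\kappa(G)L,\ \ L\sqrt{|\mathcal E|}\Big\}.$$
*For fixed $G$, moreover, $r(G,\alpha)^2\sim16\,\kappa(G)L$ as $\alpha\to0$. Under (2), the upper bounds are achieved by tests that use the data only through $S$.*

The corresponding oracle order is $\sqrt{|\mathcal E|L}+L$ (compare Baraud, 2002). At fixed $\alpha$, universal validity thus costs a bounded factor, uniformly over graphs. For regular graphs of degree at least $\log p$, the bounds match at every $\alpha$, and only the term $L$ is multiplied by $\kappa(G)$. For other graphs we do not determine the order uniformly in $\alpha$.

### 3.5 Simultaneous Inference for All Pairs

Now let $\Sigma=(\rho_{jk})$ be any correlation matrix, and consider all the hypotheses $\rho_{jk}=0$. The oracle Bonferroni threshold is asymptotically
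$$t_n=2(\log p/n)^{1/2};$$
see also Jiang (2004). A Bonferroni correction of the optimal pairwise tests needs $\sqrt2\,t_n$. To improve on it, fix $\eta\in(0,1)$ and put
$$\hat K=\min\big\{p,\ \sqrt p+\max(\operatorname{tr}W,0)+\|S\|\big\}.$$
Reject $\rho_{jk}=0$ when
$$|W_{jk}|\ge(1+\eta)(8\log\hat K)^{1/2}\quad\text{and}\quad\max(W_{jj},W_{kk})\le(\log p)^{1/4}. \tag{3}$$

**Theorem 4.** *Let $p=p_n\to\infty$ with $p\le n$, and let $n_0=o(n)$.*

1. *The probability that (3) rejects any true hypothesis tends to zero, uniformly over all $m$, all fitting methods and all correlation matrices.*
2. *Suppose that $\|\Sigma\|^2\le p^{1+o(1)}$ and $\|\hat m-m\|_2^2=O_p(\sqrt{p/n})$. Consider any sequence of pairs with $|\rho_{jk}|\ge(1+2\eta)t_n$ and $\|\hat m_j-m_j\|_2+\|\hat m_k-m_k\|_2=O_p(n^{-1/4})$. Then (3) rejects $\rho_{jk}=0$ with probability tending to one.*
3. *Consider any procedure, even one that knows $m$, with familywise error at most $\alpha$ under $P_{m,I}$. There is a pair that it detects with probability at most $\alpha+o(1)$ when that pair has correlation $(1-\eta)t_n$ and all other pairs are uncorrelated.*

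Since $\eta$ is arbitrary, the oracle detection boundary is attained, including its constant.

**Remark 2 (Conditions for power).** The condition on $\Sigma$ holds if the correlation graph has average degree $p^{o(1)}$. The condition on the total regression error is stronger than the coordinatewise rate in (2). If each root mean squared error is uniformly $O(n^{-1/4-\delta})$, it permits $p\le n^{4\delta}$. Neither condition is needed for validity. Since $\hat K\le p$, the threshold never exceeds $(1+\eta)\sqrt2\,t_n$ on the correlation scale.

## 4 Numerical Illustration

For $p=2$, run the optimal test for each sign at level $0.025$. The table evaluates the limiting probabilities of rejecting with the correct sign, from Theorem 2. These are normal approximations that ignore the cost of training. For scale, the last two columns reproduce two-sided empirical powers from Model 1 of Tang, Ma and Li (2026), for their test (RPCS) and a kernel test (RCIT). Neither of those tests uses the variances.

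| $\rho$ | $n$ | Oracle | Universally valid | RPCS | RCIT |
|---|---|---|---|---|---|
| 0.05 | 2000 | 0.61 | 0.35 | 0.616 | 0.366 |
| 0.05 | 5000 | 0.94 | 0.71 | 0.938 | 0.704 |
| 0.10 | 1000 | 0.89 | 0.61 | 0.864 | 0.630 |
| 0.10 | 2000 | 0.99 | 0.89 | 0.996 | 0.884 |

## References

Abiad, A., de Lima, L., Desai, D. N., Guo, K., Hogben, L. and Madrid, J. (2023). Positive and negative square energies of graphs. *Electron. J. Linear Algebra* 39.

Alon, N. and Szegedy, M. (1999). Large sets of nearly orthogonal vectors. *Graphs Combin.* 15.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Ando, T. and Lin, M. (2015). Proof of a conjectured lower bound on the chromatic number of a graph. *Linear Algebra Appl.* 485.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

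Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Coutinho, G., Spier, T. J. and Zhang, S. (2024). Conic programming to understand sums of squares of eigenvalues of graphs. Preprint.

Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* 14.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.

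Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Ann. Math. Statist.* 19.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.* 52.

Sajadi, M. (2026). Marginal independence and sensitivity-adjusted residual-covariance testing under additive measurement error. arXiv:2611.37736.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

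Tang, Y., Ma, Y. and Li, B. (2026). Semiparametric efficiency of residual correlation testing under Gaussian additive noise models. arXiv:2606.01011.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

# Supplementary Materials

## S.1 Proofs

We first record two standard facts (compare Anderson, 1955, and Laurent and Massart, 2000). The squared norm of any Gaussian vector can be written as $T=\sum_l(\sqrt{a_l}\,\xi_l+b_l)^2$. Here the $a_l\ge0$ are its covariance eigenvalues and the $\xi_l$ are independent standard normal variables.

**Lemma S.1.** *The variable $T$ is stochastically increasing in each $|b_l|$, and for $x>0$,*
$$P(T\le ET-x)\le\exp\{-x^2/(2\operatorname{var}T)\}.$$

*Proof.* The first claim holds termwise, because the normal density is symmetric and unimodal. For $t\ge0$,
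$$\log Ee^{-t(T-ET)}=\sum_l\Big\{ta_l-\tfrac12\log(1+2ta_l)+\frac{2t^2a_lb_l^2}{1+2ta_l}\Big\}\le t^2\sum_l(a_l^2+2a_lb_l^2)=\frac{t^2}{2}\operatorname{var}T.$$
Chernoff's bound gives the second claim. ∎

### Proof of Proposition 1

Under the null we may write $\hat\epsilon_i=\Lambda^{1/2}\xi_i+\mu_i$, with independent $\xi_i\sim N(0,I)$. The vectors $\mu_i$ collect the regression error and the excess noise of covariance $\Sigma-\Lambda$, and they are independent of $(\xi_i)$. Condition on them. By Lemma S.1, $n\langle A,S\rangle=\sum_i\|A^{1/2}\hat\epsilon_i\|^2$ stochastically dominates $\sum_la_lQ_l$. ∎

### Proof of Theorem 1 and Corollary 1

Write $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}=U\operatorname{diag}(\tau_1,\dots,\tau_p)U^\top$ with $U$ orthogonal, and set
$$\Sigma_*=\Sigma^{1/2}U\operatorname{diag}\{\max(\tau_l,1)\}U^\top\Sigma^{1/2}.$$
Then $\Sigma_*\succeq\Lambda$ and $\Sigma_*\succeq\Sigma$.

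We claim that every universally valid test $\varphi$ has level $\alpha$ under $P_{m,\Sigma_*}$. Since $Z$ has no atoms, its range has a finite Borel partition into cells of probability at most $\eta$. On each cell, add to $m$ an independent $N(0,\Sigma_*-\Lambda)$ constant, and call the result $\tilde m$. For $\delta>0$, every realization of $P_{\tilde m,\Lambda+\delta I}$ belongs to $\mathcal N(\Lambda)$.

The $n$ covariates lie in distinct cells with probability at least $1-n^2\eta$. Given such covariates, averaging over $\tilde m$ gives the same response law as $P_{m,\Sigma_*+\delta I}$. Hence
$$E_{m,\Sigma_*+\delta I}\,\varphi\le\alpha+n^2\eta.$$
Let $\eta,\delta\to0$. Since $\Sigma_*$ is nonsingular, the Gaussian laws converge in total variation, and the claim follows. If $\Lambda$ is nonsingular, we can take $\delta=0$ throughout.

If $q=0$, then $\Sigma_*=\Sigma$, so no test beats the constant test $\alpha$. Otherwise, put $A=\Sigma^{-1}-\Sigma_*^{-1}\succeq0$. The Neyman–Pearson test of $P_{m,\Sigma_*}$ against $P_{m,\Sigma}$ rejects for small values of $n\langle A,S\rangle$, computed with $\hat m=m$.

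Both $A\Sigma_*$ and $A\Lambda$ have nonzero eigenvalues $\tau_l-1$, $l\le q$. The Neyman–Pearson test is therefore $\varphi_A$, which is universally valid by Proposition 1. The nonzero eigenvalues of $A\Sigma$ are $1-\tau_l^{-1}$, which gives the stated power.

When $q=1$, this power is $F_n\{\tau_1F_n^{-1}(\alpha)\}$. In Corollary 1, $\tau_1$ equals $(1-\rho^2)^{-1}$ in the second row and $(1-|\rho|)^{-1}$ in the third. The limits follow from the central limit theorem. Finally, $q>0$ exactly when $\Sigma-\Lambda$ is not positive semidefinite, which gives the last assertion. ∎

### Proof of Theorem 2

Since $\operatorname{tr}H=0$ and $H\neq0$, we have $H_-\ne0$. Let $h_l$ be the positive eigenvalues of $H_-$, so that $\tau_l=(1-h_l/\sqrt n)^{-1}$. By Theorem 1, the envelope is $P(\sum_lh_lQ_l\le c)$, where $c$ is the $\alpha$-quantile of $\sum_lh_l\tau_lQ_l$. The central limit theorem gives
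$$c=n\sum_lh_l+\sqrt n\,\|H_-\|^2-z_{1-\alpha}\sqrt{2n}\,\|H_-\|+o(\sqrt n).$$
This yields the limit. The limit is the same with $n+o(n)$ observations.

Let $\Xi$ be a symmetric matrix with independent entries on and above the diagonal, distributed as $N(0,2)$ on the diagonal and $N(0,1)$ above it. Then $\langle B,\Xi\rangle\sim N(0,2\|B\|^2)$ for symmetric $B$. With $\mu_i=m(Z_i)-\hat m(Z_i)$,
$$W=n^{-1/2}\sum_i(\epsilon_i\epsilon_i^\top-I)+\Gamma+R, \tag{S.1}$$
where
$$\Gamma=n^{-1/2}\sum_i\mu_i\mu_i^\top\succeq0,\qquad R=n^{-1/2}\sum_i(\mu_i\epsilon_i^\top+\epsilon_i\mu_i^\top).$$
Given $(\mu_i)$, we have $E\|R\|^2\le4p\,n^{-1/2}\operatorname{tr}\Gamma$. Under (2), Markov's inequality gives $\operatorname{tr}\Gamma=o_p(1)$. Hence $W\to H+\Xi$ in distribution, and
$$\langle H_-,W\rangle\to N(-\|H_-\|^2,\,2\|H_-\|^2).$$
The critical value on this scale tends to $-z_{1-\alpha}\sqrt2\|H_-\|$, so $\varphi_{H_-}$ attains the limit.

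The oracle log likelihood ratio converges to $N(-\|H\|^2/4,\|H\|^2/2)$ under the null and to $N(\|H\|^2/4,\|H\|^2/2)$ under the alternative. This gives the oracle power. ∎

### Proof of Proposition 2

*Part 1.* The adjacency matrix of a clique of size $\omega$ has eigenvalue $\omega-1$ once and eigenvalue $-1$ with multiplicity $\omega-1$. Its ratio $\|H\|^2/\|H_-\|^2$ is $\omega$.

For the upper bound, let $\Gamma=H_+$ and take the vectors $u_j$ defining $\chi_v$. By the Schur product theorem,
$$0\le\sum_{j,k}\Gamma_{jk}^2\,u_j^\top u_k\le\|\Gamma\|^2-\|\Gamma_{\mathcal E}\|^2-\frac{\|\Gamma_{\mathcal E}\|^2}{\chi_v-1}.$$
Therefore
$$\|\Gamma\|^2=\langle H,\Gamma_{\mathcal E}\rangle\le\|H\|(1-1/\chi_v)^{1/2}\|\Gamma\|,$$
and so $\|H_-\|^2=\|H\|^2-\|\Gamma\|^2\ge\|H\|^2/\chi_v$.

*Part 2.* For bipartite graphs, apply part 1. Any other graph contains a cycle of odd length $l$. The adjacency matrix $H$ of this cycle has $\|H\|^2=2l$, while
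$$\|H_+\|^2=\sum_{|k|<l/4}4\cos^2(2\pi k/l)=l\pm\{1-\sec(\pi/l)\}\ne l.$$
One of $H$ and $-H$ therefore has ratio above two.

*Part 3.* Alon and Szegedy (1999) show that for every $a>0$ there is a $k$ with the following property. For all large $d$, there are $p\ge d^a$ unit vectors in $\mathbb R^d$, any $k+1$ of which contain an orthogonal pair.

Take $a=2/\eta$ and join the non-orthogonal pairs, so that $\omega\le k$. Let $\Gamma$ be the Gram matrix and $H=\Gamma-I$. Then $\|H_-\|^2\le p$. Since $\Gamma$ has trace $p$ and rank at most $d$, we also have $\|H\|^2\ge p^2/d-p$. Thus $\kappa\ge p/d-1\ge p^{1-\eta}$ for large $d$.

*Part 4.* On $V_G$, consider $M\mapsto\frac12\|M_+\|^2-\langle M,B\rangle$. This function is differentiable, with gradient $(M_+)_{\mathcal E}-B$. It is coercive because $\|M_+\|^2\ge\|M\|^2/\kappa$. At a minimizer, $A=M_+$ satisfies $A_{\mathcal E}=B$, and
$$\|A\|^2=\langle M,A\rangle=\langle M,B\rangle\le\sqrt\kappa\,\|A\|\,\|B\|.\qquad∎$$

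### Proof of Theorem 3

*Step 1: lower bounds.* Suppose that separation $r$ is achievable. Apply Theorem 2 to a maximizer $H$ in the definition of $\kappa$, scaled so that $\|H\|=r$. It gives $r/\sqrt{2\kappa}\ge2z_{1-\alpha}$, that is,
$$r^2\ge8\kappa z_{1-\alpha}^2\ge c\kappa L. \tag{S.2}$$

Next give $H$ independent uniform entries $\pm h$ on the edges, with $2|\mathcal E|h^2=r^2$, and let $H'$ be an independent copy. Under $P_{m,I}$, the second moment of the mixture likelihood ratio is
$$E\det(I-HH'/n)^{-(n+n_0)/2}\to\cosh(h^2)^{|\mathcal E|}\le\exp\{r^4/(8|\mathcal E|)\}.$$
By the Cauchy–Schwarz inequality, $(1-\alpha)^2\le\alpha\exp\{r^4/(8|\mathcal E|)\}$. Since $\alpha\le1/4$, this gives $r^2\ge c\sqrt{|\mathcal E|L}$.

*Step 2: reduction to a Gaussian matrix.* Suppose that a test $\psi$ based on $Y=\Theta+\Xi$ has size at most $\alpha/2$ over $\Theta\succeq0$. Suppose also that its power is at least $1-\alpha/2$ over $\Theta\in V_G$ with $\|\Theta\|\ge r$. We show that $r(G,\alpha)\le r$.

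For $\delta\in(0,1)$, let $\bar\psi(w)=E\psi(\sqrt{1-\delta}\,w+\sqrt\delta\,\Xi)$. This function is Lipschitz, and
$$E\bar\psi(\Theta+\Xi)=E\psi(\sqrt{1-\delta}\,\Theta+\Xi).$$
Use the test $\bar\psi(W)1\{\operatorname{tr}W\le n^{1/4}\}$.

Under the null, absorb any excess noise into $\mu_i$ as in the proof of Proposition 1, and condition on $(\mu_i)$ in (S.1).

- If $\operatorname{tr}\Gamma\le2n^{1/4}$, then $R\to0$ in $L^2$ uniformly. The first term of (S.1) converges to $\Xi$ in the bounded Lipschitz metric. The rejection probability is therefore at most $\alpha/2+o(1)$, uniformly.
- If $\operatorname{tr}\Gamma>2n^{1/4}$, note that $\operatorname{tr}W$ has mean $\operatorname{tr}\Gamma$ and variance $2p+4n^{-1/2}\operatorname{tr}\Gamma$. By Chebyshev's inequality, the rejection probability tends to zero uniformly.

So the test is universally valid for all large $n$. For smaller $n$, never reject. Under (2), and in particular for $\hat m=m$, we have $W\to H+\Xi$ at the alternative. The limiting power is thus at least $1-\alpha/2$ when $\|H\|\ge r/\sqrt{1-\delta}$. Let $\delta\to0$.

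*Step 3: the limit $\alpha\to0$.* Put $b=\sqrt2\,[p+\{2\log(2/\alpha)\}^{1/2}]$. Gaussian concentration gives $P(\|\Xi\|>b)\le\alpha/2$. Reject when $\|Y_-\|>b$. Since $\|Y_-\|$ is the distance from $Y$ to the positive semidefinite cone, this test meets the conditions of Step 2 for every $r>2b\sqrt\kappa$. Together with (S.2) and $z_{1-\alpha}^2\sim2L$, this proves $r(G,\alpha)^2\sim16\kappa L$.

*Step 4: the first upper bound.* Adding and subtracting an independent copy of $\Xi$, and dividing by $\sqrt2$, produces two independent observations. At the cost of a factor two in $r^2$, we may therefore assume that we observe independent $Y=\Theta+\Xi$ and $Y'=\Theta+\Xi'$.

Theorem 1.1 of Bandeira and van Handel (2016) concerns symmetric $p\times p$ matrices with independent $N(0,b_{jk}^2)$ entries. It bounds the expected operator norm by a universal multiple of $\max_j(\sum_kb_{jk}^2)^{1/2}+\max_{j,k}|b_{jk}|\sqrt{\log p}$. Hence
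$$u:=2E\|\Xi_{\mathcal E}\|_{\rm op}\le C\sqrt{D+\log p}.$$
Let $\mathcal K=\{M\in V_G:\|M\|_{\rm op}\le u\}$, let $\Pi$ be the Frobenius projection onto $\mathcal K$, and put $B=Y_{\mathcal E}-\Pi Y_{\mathcal E}$. Let $A$ be the positive semidefinite completion of $-B$ of least norm. By Proposition 2, $\|A\|\le\sqrt\kappa\|B\|$.

For a universal $C_0$, the following hold together with probability at least $1-\alpha/2$:
$$\operatorname{dist}(\Xi_{\mathcal E},\mathcal K)\le C_0\sqrt L,\qquad|\operatorname{tr}\Xi|\le C_0\sqrt{pL},\qquad|\langle A,\Xi'\rangle|\le C_0\sqrt L\,\|A\|, \tag{S.3}$$
$$\big|\langle Y_{\mathcal E},Y'_{\mathcal E}\rangle-\|\Theta_{\mathcal E}\|^2\big|\le\tfrac14\|\Theta_{\mathcal E}\|^2+C_0\big(\sqrt{|\mathcal E|L}+L\big). \tag{S.4}$$
The first bound is Gaussian concentration for a Lipschitz function with median zero. The next two are normal tail bounds, using the independence of $A$ and $\Xi'$. For (S.4), apply a normal tail bound to $\langle\Theta_{\mathcal E},\Xi+\Xi'\rangle$ and Bernstein's inequality to $\langle\Xi_{\mathcal E},\Xi'_{\mathcal E}\rangle$.

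Take $r^2=C_1\{\sqrt{p(D+\log p)L}+\kappa L\}$ with $C_1$ large. We give a test that makes no error on the event above.

*Case (a): $\|B\|>4C_0\sqrt{\kappa L}$.* Reject when $\langle A,Y'\rangle<-C_0\sqrt L\|A\|$. Under the null, $\langle A,\Theta\rangle\ge0$, so the test does not reject.

Under the alternative, use the projection inequality $\langle B,\Pi Y_{\mathcal E}-M\rangle\ge0$ for $M\in\mathcal K$, with $M=\Pi\Xi_{\mathcal E}$. It gives
$$-\langle A,\Theta\rangle=\langle B,Y_{\mathcal E}-\Xi_{\mathcal E}\rangle\ge\|B\|^2-C_0\sqrt L\|B\|\ge\tfrac34\|B\|^2>3C_0\sqrt L\|A\|.$$
By (S.3), the test rejects.

*Case (b): $\|B\|\le4C_0\sqrt{\kappa L}$.* Reject when $\operatorname{tr}Y\le C_0\sqrt{pL}$ and $\langle Y_{\mathcal E},Y'_{\mathcal E}\rangle\ge r^2/2$. Under the alternative both conditions hold, by (S.3), (S.4), $\operatorname{tr}\Theta=0$ and $|\mathcal E|\le pD$.

Under the null, the first condition implies $\operatorname{tr}\Theta\le2C_0\sqrt{pL}$. Write $\Theta_{\mathcal E}=M_1+M_2$ with $M_1=\Pi Y_{\mathcal E}-\Pi\Xi_{\mathcal E}$. Then $\|M_1\|_{\rm op}\le2u$, while $M_2\in V_G$ and $\|M_2\|\le5C_0\sqrt{\kappa L}$. Since $\Theta\succeq0$,
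$$\|\Theta_{\mathcal E}\|^2=\langle\Theta,M_1\rangle+\langle\Theta_{\mathcal E},M_2\rangle\le2u\operatorname{tr}\Theta+\|\Theta_{\mathcal E}\|\,\|M_2\|.$$
Hence $\|\Theta_{\mathcal E}\|^2\le8C_0u\sqrt{pL}+25C_0^2\kappa L$. By (S.4), the second condition fails when $C_1$ is large.

*Step 5: the second upper bound.* Let $J$ be the adjacency matrix of $G$. Let $\theta,\xi,\xi',y,y'$ be the diagonals of $\Theta,\Xi,\Xi',Y,Y'$. After enlarging $C_0$, with probability at least $1-\alpha/2$ we have (S.4) and
$$\|J\xi\|\le C_0\sqrt{|\mathcal E|L},\qquad|\xi^\top J\theta|\le C_0\sqrt L\|J\theta\|,\qquad|y^\top J\xi'|\le C_0\sqrt L\|Jy\|.$$
Take $r^2=C_1L\sqrt{|\mathcal E|}$ with $C_1$ large, and reject when
$$\|Jy\|\le C_0\sqrt{|\mathcal E|L},\qquad y^\top Jy'\le C_0^2L\sqrt{|\mathcal E|},\qquad\langle Y_{\mathcal E},Y'_{\mathcal E}\rangle\ge r^2/2.$$
Under the alternative, $\theta=0$ and all three conditions hold.

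Under the null, $\Theta_{jk}^2\le\theta_j\theta_k$. The first condition gives $\|J\theta\|\le2C_0\sqrt{|\mathcal E|L}$, and the second then gives
$$\|\Theta_{\mathcal E}\|^2\le\theta^\top J\theta=y^\top Jy'-y^\top J\xi'-\xi^\top J\theta\le4C_0^2L\sqrt{|\mathcal E|}.$$
By (S.4), the third condition fails. Step 2 completes the proof. ∎

### Proof of Theorem 4

Write $\ell=\log p$. Condition on $\hat m$ and the covariates, so that the vectors $\mu_i=m(Z_i)-\hat m(Z_i)$ are fixed. Put $\gamma_j=n^{-1/2}\sum_i\mu_{ij}^2$ and $g=\sum_j\gamma_j$. Call $j$ *contaminated* if $\gamma_j>1/\ell$, and let $K$ be the number of contaminated indices. All bounds in part 1 are uniform in $(\mu_i)$ and $\Sigma$.

*Part 1.* We first bound $K$. The variable $\operatorname{tr}W$ has mean $g$ and variance
$$2\|\Sigma\|^2+\frac4n\sum_i\mu_i^\top\Sigma\mu_i\le2\big(\|\Sigma\|+g/\sqrt n\big)^2. \tag{S.5}$$
By Chebyshev's inequality, for large $n$,
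$$g\le2\max(\operatorname{tr}W,0)+2\sqrt\ell\,\|\Sigma\|$$
with probability at least $1-2/\ell$.

By Lemma S.1, $\langle\Sigma,S\rangle$ stochastically dominates its version with all $\mu_i=0$. That version has mean $\|\Sigma\|^2$ and variance at most $2\|\Sigma\|^4/n$. So $\|S\|\ge\langle\Sigma,S\rangle/\|\Sigma\|\ge\|\Sigma\|/2$ with probability at least $1-e^{-n/16}$.

Since $K\le\min(p,\ell g)$, these two bounds show that, with probability tending to one,
$$\hat K\ge K_0:=\max(\sqrt p,\,K/\ell^2).$$
It therefore suffices to bound the familywise error of (3) with the nonrandom threshold $t_0=(1+\eta)(8\log K_0)^{1/2}$. Note that $t_0\ge2(1+\eta)\sqrt\ell$. Take a pair with $\rho_{jk}=0$ and $\gamma_j\le\gamma_k$.

*(i) Both indices are contaminated.* Rejection implies that, for one choice of sign,
$$n^{-1/2}\Big\{\tfrac12\sum_i(\hat\epsilon_{ij}\pm\hat\epsilon_{ik})^2-n\Big\}=\tfrac12(W_{jj}+W_{kk})\pm W_{jk}\le-(t_0-\ell^{1/4}).$$
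The left side stochastically dominates $(Q_1-n)/\sqrt n$. By Lemma S.1, the rejection probability is at most
$$2\exp\{-(t_0-\ell^{1/4})^2/4\}\le2K_0^{-2(1+\eta)}$$
for large $p$. There are at most $K^2\le\ell^4K_0^2$ such pairs, so they contribute at most $2\ell^4p^{-\eta}\to0$.

*(ii) $\gamma_j\le1/\ell$ and $\gamma_k\le\ell$.* In (S.1), $|\Gamma_{jk}|\le(\gamma_j\gamma_k)^{1/2}\le1$. The term $R_{jk}$ is centered normal with variance at most $2\ell/\sqrt n$. Since $p\le n$, it exceeds one in absolute value with probability at most $p^{-3}$ for large $n$.

The remaining term $n^{-1/2}\sum_i\epsilon_{ij}\epsilon_{ik}$ has moment generating function $(1-t^2/n)^{-n/2}$. Put $x=2(1+\eta)\sqrt\ell-2$. By Chernoff's bound, this term exceeds $x$ in absolute value with probability at most
$$2\exp\{-x^2/2+O(x^4/n)\}\le p^{-2-\eta}$$
for large $p$.

*(iii) $\gamma_k>\ell$.* The law of $W_{kk}$ is stochastically increasing in $\gamma_k$. Lemma S.1, applied at $\gamma_k=\ell$, gives
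$$P(W_{kk}\le\ell^{1/4})\le\exp\Big\{-\frac{(\ell-\ell^{1/4})^2}{4+8\ell/\sqrt n}\Big\}\le p^{-3}$$
for large $p$.

These cases cover all pairs. Summing (ii) and (iii) over at most $p^2$ pairs proves part 1.

*Part 2.* Markov's inequality gives $g=O_p(\sqrt p)$. Since $\|\Sigma\|\ge\sqrt p$, (S.5) gives $\operatorname{tr}W=O_p(\|\Sigma\|)$. Let $S_0=n^{-1}\sum_i\epsilon_i\epsilon_i^\top$. Then $0\preceq S\preceq2S_0+2\Gamma/\sqrt n$, and
$$E\|S_0\|^2=(1+1/n)\|\Sigma\|^2+p^2/n.$$
Hence $\|S\|=O_p(\|\Sigma\|)$, and $\log\hat K=\{1/2+o_p(1)\}\ell$. The first threshold in (3) is therefore $2\{1+\eta+o_p(1)\}\sqrt\ell$.

For the given pair, $\gamma_j+\gamma_k=O_p(1)$. So $W_{jj}$, $W_{kk}$ and $W_{jk}-\sqrt n\rho_{jk}$ are all $O_p(1)$. Since $\sqrt n|\rho_{jk}|\ge2(1+2\eta)\sqrt\ell$, both conditions in (3) hold with probability tending to one.

*Part 3.* For each of the $N=\binom p2$ pairs $e$, let $\mathcal L_e$ be the likelihood ratio of the stated alternative to $P_{m,I}$, based on all $n+n_0$ observations. Under that alternative, $\log\mathcal L_e$ has mean $\{2(1-\eta)^2+o(1)\}\ell$ and variance $O(\ell)$.

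Put $M=p^{2(1-\eta)}$ and $\mathcal L'_e=\mathcal L_e1\{\mathcal L_e\le M\}$. Under $P_{m,I}$, the mean $\nu=E\mathcal L_e'$ does not depend on $e$, and it tends to one.

For $e\ne f$, we have $E(\mathcal L_e\mathcal L_f)=1$. For disjoint pairs this follows from independence. For overlapping pairs, the two ratios are conditionally independent with mean one given the errors of the shared response. Therefore
$$\operatorname{var}\Big(N^{-1}\sum_e\mathcal L_e'\Big)\le M/N+1-\nu^2\to0.$$
It follows that $N^{-1}\sum_e\mathcal L_e\to1$ in $L^1(P_{m,I})$. The probability of any rejection, averaged over the $N$ alternatives, is thus at most $\alpha+o(1)$. At least one pair satisfies the same bound. ∎
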